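\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}
\numberwithin{equation}{section}

\def\A{{\mathcal{A}}}
\def\B{{\mathcal{B}}}
\def\N{{\mathcal{N}}}
\def\O{{\mathcal{O}}}
\def\Sy{{\mathcal{S}}}
\def\R{{\mathbb{R}}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\w{{\bf w}}
\def\tr{{\rm tr}}

\title{\bf Cubic Power, Gelfand Limit and Convergence Rate:\\ A Dichotomy for Real Third Order Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qi, Hu, Zhang and Chen proved that $\|\A^{3^m}\|^{1/3^m}$ converges for every real $d_1\times d_2\times d_3$ tensor $\A$, where $\A^{3^m}$ is the iterated cubic power. The limit $\rho(\A)$ is the Gelfand limit. We determine exactly the dimensions in which this formula has a rate of convergence. If $\min\{d_1,d_2,d_3\}\le 2$, we show that the error in the Frobenius norm is at most $3(2/3)^m\|\A\|_F$, whatever the other two dimensions are, and we give lower bounds which converge monotonically to $\rho(\A)$. In this case $\rho$ is continuous, and it vanishes only if $\A^3$ does. If $\min\{d_1,d_2,d_3\}\ge 3$, we show that the convergence can be slower than any prescribed rate, in any norm. In this case $\rho$ is discontinuous, it vanishes at some tensors which are not nilpotent, and there are nilpotent tensors of every index. All of this already occurs for symmetric $3\times3\times3$ tensors. Two questions of Qi, Hu, Zhang and Chen on nilpotent tensors are thereby answered for all dimensions.

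\medskip
\noindent{\bf Key words.} Cubic power, Gelfand formula, rate of convergence, nilpotent tensor, tensor norm.
\end{abstract}

\section{Introduction}

In matrix analysis, the Gelfand formula $\rho(A)=\lim_{k\to\infty}\|A^k\|^{1/k}$ recovers the spectral radius of a square matrix from the norms of its powers \cite{HJ12}. Much more than convergence is known. The limit is continuous in $A$. It is zero only if $A$ is nilpotent, and then $A^n=0$, where $n$ is the size of $A$. Kozyakin \cite{Ko09} obtained explicit error bounds from an inequality of Bochi \cite{Bo03}.

Qi, Hu, Zhang and Chen \cite{QHZC19} found an analogue for tensors. For $\A=(a_{ijk})\in\R^{d_1\times d_2\times d_3}$, they defined the cubic power $\A^3=(t_{ijk})\in\R^{d_1\times d_2\times d_3}$ by
\begin{equation}\label{cube}
t_{ijk}=\sum_{s=1}^{d_1}\sum_{p=1}^{d_2}\sum_{q=1}^{d_3}a_{ipq}a_{sjq}a_{spk},
\end{equation}
and put $\A^{3^{m+1}}=(\A^{3^m})^3$. Their Gelfand formula \cite[Theorem 7.1]{QHZC19} states that the {\em Gelfand limit}
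\begin{equation}\label{gelfand}
\rho(\A)=\lim_{m\to\infty}\|\A^{3^m}\|^{1/3^m}
\end{equation}
exists and does not depend on the norm. The sequence is non-increasing for tensor norms, that is, for norms which are submultiplicative under contraction. The Frobenius norm is one of them, so
$$r_m(\A):=\|\A^{3^m}\|_F^{1/3^m}$$
decreases to $\rho(\A)$. Also, $\rho(\alpha\A)=|\alpha|\rho(\A)$ and $\rho(\A^3)=\rho(\A)^3$.

This theorem provides neither a lower bound for $\rho(\A)$ nor an error estimate. Call $\A$ {\em nilpotent} if $\A^{3^m}=\O$ for some $m\ge1$, and call the least such $m$ its {\em index}. It was asked in \cite{QHZC19} whether $\rho(\A)=0$ forces $\A$ to be nilpotent, and whether the index is bounded in terms of the dimensions. We know of no later work on these problems. The Gelfand type limits of Friedland \cite{Fr21} concern different powers, whose order grows at each step.

In this paper, we show that all these problems have the same answer: the matrix behavior persists if and only if $\min\{d_1,d_2,d_3\}\le2$.

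In Section 2, we prove a reverse inequality for the cubic power of a tensor with two slices. It limits the cancellation that can occur in one step.

In Section 3, we deduce a two-sided Gelfand formula for such tensors. For $\min\{d_1,d_2,d_3\}\le2$, it gives
$$0\le r_m(\A)-\rho(\A)\le 3\left(\tfrac23\right)^m\|\A\|_F .$$

In Section 4, we find a three-dimensional space of symmetric $3\times3\times3$ tensors which is closed under the cubic power. We construct orbits in it which repeatedly pass very close to the multiples of a nilpotent tensor.

We use these orbits in Section 5 to treat $\min\{d_1,d_2,d_3\}\ge3$. For every norm and every nonnegative sequence $\delta_m\to0$, we obtain a tensor with $\rho(\A)=1$ and $\|\A^{3^m}\|^{1/3^m}\ge1+\delta_m$ for all $m$. We also show that $\rho$ is discontinuous and that both questions above have negative answers.

Section 6 states the resulting dichotomy, and Section 7 contains final remarks. The subsections of Sections 3 and 6 are complements which are not used elsewhere.

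Some of our ideas come from complex dynamics. There $\log\rho$ would be called the escape rate, or Green function, of the homogeneous map $\A\mapsto\A^3$ \cite{HP94}, and the nonzero tensors with $\A^3=\O$ would be points of indeterminacy. Diller and Guedj \cite[Section 3]{DG09} derived continuity of Green functions from a bound on the speed at which orbits approach such points. Conversely, very fast recurrence is a known source of irregular Green functions; see \cite[Section 6]{DG09}, which builds on an example of Favre, and \cite{DO18}. In those examples the map is chosen for the purpose. Here the map is given, and the work consists in finding which of the two mechanisms operates in which dimensions.

All tensors in this paper are real, but some auxiliary matrices are complex. Tensors are written $\A,\B,\dots$, with $\O$ the zero tensor, matrices $A,B,\dots$, and vectors $\x,\y,\dots$. For a complex matrix $Z$, we write $Z^\top$, $\bar Z$ and $Z^*=\bar Z^\top$ for the transpose, the conjugate and the adjoint. Its spectral norm $\|Z\|_S$ is the largest singular value, and its nuclear norm $\|Z\|_*$ is the sum of the singular values. Logarithms are natural.

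\section{The Cubic Power of a Tensor with Two Slices}

The slices of $\A\in\R^{d_1\times d_2\times d_3}$ are the matrices $A_i=(a_{ijk})_{j,k}\in\R^{d_2\times d_3}$. By (\ref{cube}), the $i$th slice of $\A^3$ is
\begin{equation}\label{slice}
\sum_{s=1}^{d_1}A_sA_i^\top A_s .
\end{equation}
Formula (\ref{cube}) also shows that the cubic power commutes with permuting the three modes and with padding a tensor by zeros. These operations preserve $r_m$, $\rho$ and the index. Hence the case $\min\{d_1,d_2,d_3\}\le2$ reduces to the case $d_1=2$.

\begin{definition}
Let $\A\in\R^{2\times d_2\times d_3}$. We call $Z=A_1+{\rm i}A_2$ the complex matrix of $\A$, and define
$$\nu(\A)=\|Z\|_*,\qquad \sigma(\A)=\max\left\{\|ZZ^\top\|_S,\ \|Z^\top Z\|_S\right\}.$$
\end{definition}

Then $\nu$ is a norm on $\R^{2\times d_2\times d_3}$, and
\begin{equation}\label{basic}
\sigma(\A)\le\|\A\|_F^2\le\nu(\A)^2 .
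\end{equation}
As $\sigma$ involves transposes and not adjoints, it may vanish at a nonzero tensor.

\begin{proposition}\label{upper}
Suppose that $\A\in\R^{2\times d_2\times d_3}$ has complex matrix $Z$. Let $P=ZZ^\top$ and $R=Z^\top Z$. Then the complex matrix of $\A^3$ is
\begin{equation}\label{W}
W=\tfrac12\left(P\bar Z+\bar ZR\right).
\end{equation}
Furthermore,
\begin{equation}\label{nu}
\nu(\A^3)\le\sigma(\A)\nu(\A)\qquad{\rm and}\qquad \nu(\A^3)\le\|\A\|_F^3 .
\end{equation}
\end{proposition}
{\bf Proof} By (\ref{slice}), $W=A_1Z^\top A_1+A_2Z^\top A_2$. For every $d_3\times d_2$ matrix $Y$, we have $ZY\bar Z+\bar ZYZ=2(A_1YA_1+A_2YA_2)$. Taking $Y=Z^\top$ gives (\ref{W}). The first inequality follows from $\|P\bar Z\|_*\le\|P\|_S\|Z\|_*$, and the second from $\|P\bar Z\|_*\le\|P\|_F\|Z\|_F\le\|Z\|_F^3$, together with the same bounds for $\bar ZR$.
\qed

The next theorem bounds $\A^3$ from below. It is the key to the first half of the paper.

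\begin{theorem}\label{reverse}
Suppose that $\A\in\R^{2\times d_2\times d_3}$. Then
\begin{equation}\label{rev}
\sigma(\A)^4\le16\,\nu(\A)^2\,\sigma(\A^3).
\end{equation}
\end{theorem}
{\bf Proof} We keep the notation of Proposition \ref{upper}. Let $\eta>0$. Let $\Sigma$ be the diagonal matrix of those singular values of $W$ which exceed $\eta$. Let the orthonormal columns of $U$ and $V$ be the corresponding left and right singular vectors, so that $U=WV\Sigma^{-1}$. Put $\Pi=UU^*$, with $\Pi=0$ if there is no such singular value, and put
$$X=\Pi-\bar\Pi .$$
Both $\Pi$ and $\bar\Pi=\Pi^\top$ are orthogonal projections. Hence $X^\top=-X$, and $I-X=(I-\Pi)+\bar\Pi$ is Hermitian and positive semidefinite. We estimate $\tr((I-X)WZ^*)$ in two ways.

The matrices $P$ and $R$ are symmetric, so $\bar ZZ^*=\bar P=P^*$ and $Z^*\bar Z=\bar R=R^*$. By (\ref{W}),
$$2WZ^*=PP^*+Y,\qquad{\rm where}\quad Y=\bar ZR\bar Z^\top .$$
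The matrix $Y$ is symmetric and $X$ is skew-symmetric, so $\tr(XY)=0$. Also $\tr\,Y=\tr(RR^*)=\|R\|_F^2$. The product of two positive semidefinite matrices has nonnegative trace. Therefore
\begin{equation}\label{tr1}
2\,\tr\big((I-X)WZ^*\big)=\tr\big((I-X)PP^*\big)+\|R\|_F^2\ \ge\ \|R\|_S^2 .
\end{equation}

On the other hand, $\|(I-\Pi)W\|_S\le\eta$ by the choice of $\Pi$, and
$$\bar\Pi W=\bar UU^\top W=\bar U\Sigma^{-1}V^\top\,W^\top W$$
has spectral norm at most $\|W^\top W\|_S/\eta\le\sigma(\A^3)/\eta$. By the duality of the spectral norm and the nuclear norm,
\begin{equation}\label{tr2}
\big|\tr\big((I-X)WZ^*\big)\big|\le\left(\eta+\frac{\sigma(\A^3)}{\eta}\right)\nu(\A).
\end{equation}
Combining (\ref{tr1}) with (\ref{tr2}) and taking the infimum over $\eta>0$, we get
$$\|R\|_S^2\le4\,\nu(\A)\,\sigma(\A^3)^{1/2}.$$
Replacing $Z$ by $Z^\top$ replaces $W$ by $W^\top$ and exchanges $P$ and $R$. It does not change the right hand side. So $\|P\|_S^2$ obeys the same bound, and (\ref{rev}) follows.
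\qed

The matrix $X$ generates a one-parameter subgroup of the complex orthogonal group. Testing against such a generator is in the spirit of Kempf and Ness \cite{KN79}.

\section{A Two-Sided Gelfand Formula}

For $\A\in\R^{2\times d_2\times d_3}$ with $\sigma(\A)>0$, define
$$\ell(\A)=\frac{\sigma(\A)}{4\nu(\A)},\qquad \gamma(\A)=\frac{16\,\nu(\A)^2}{\sigma(\A)} .$$
If $\sigma(\A)=0$, define $\ell(\A)=0$. For $m\ge0$, let
$$L_m(\A)=\ell(\A^{3^m})^{1/3^m},\qquad U_m(\A)=\nu(\A^{3^m})^{1/3^m}.$$

\begin{theorem}\label{twosided}
Suppose that $\A\in\R^{2\times d_2\times d_3}$. Then $\{L_m(\A)\}$ is non-decreasing, $\{U_m(\A)\}$ is non-increasing, and both converge to $\rho(\A)$. If $\sigma(\A)>0$, then for all $m\ge0$,
\begin{equation}\label{sandwich}
0<L_m(\A)\le\rho(\A)\le r_m(\A)\le U_m(\A)\le\gamma(\A)^{(2/3)^m}L_m(\A).
\end{equation}
The three conditions $\rho(\A)=0$, $\sigma(\A)=0$ and $\A^3=\O$ are equivalent.
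\end{theorem}
{\bf Proof} By (\ref{basic}) and (\ref{nu}), $\nu(\A^3)\le\nu(\A)^3$. So $\{U_m(\A)\}$ is non-increasing. Its limit is $\rho(\A)$ because $\nu$ is a norm.

If $\sigma(\A)=0$, then $\A^3=\O$ by (\ref{nu}). In this case $\rho(\A)$ and all $L_m(\A)$ are zero.

Now let $\sigma=\sigma(\A)>0$ and $\nu=\nu(\A)$. By (\ref{rev}), $\sigma(\A^{3^m})>0$ for all $m$. By (\ref{nu}) and (\ref{rev}),
$$\ell(\A^3)\ge\frac{\sigma^4}{16\nu^2}\cdot\frac1{4\sigma\nu}=\ell(\A)^3,
\qquad
\gamma(\A^3)\le16\sigma^2\nu^2\cdot\frac{16\nu^2}{\sigma^4}=\gamma(\A)^2 .$$
We apply these inequalities to the successive powers of $\A$. The first shows that $\{L_m(\A)\}$ is non-decreasing. The second shows that $\gamma(\A^{3^m})\le\gamma(\A)^{2^m}$. Since $\nu/\ell=\gamma/4$, and $\gamma\ge16$ by (\ref{basic}), we obtain
$$1\le\frac{U_m(\A)}{L_m(\A)}\le\gamma(\A)^{(2/3)^m}.$$
The right hand side tends to one. Hence $L_m(\A)$ increases to $\rho(\A)$, and (\ref{sandwich}) follows. In particular $\rho(\A)>0$ and $\A^3\ne\O$. This proves the last statement as well.
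\qed

The number $\gamma(\A)$ is unbounded near a nonzero nilpotent tensor. But $r_m(\A)$ is small there for $m\ge1$, and this yields a uniform estimate.

\begin{theorem}\label{rate}
Suppose that $\min\{d_1,d_2,d_3\}\le2$ and $\A\in\R^{d_1\times d_2\times d_3}$. Then for all $m\ge0$,
\begin{equation}\label{unif}
0\le r_m(\A)-\rho(\A)\le3\left(\tfrac23\right)^m\|\A\|_F .
\end{equation}
\end{theorem}
{\bf Proof} We may assume that $d_1=2$ and $\|\A\|_F=1$. Then $r_m(\A)\le1$, so only $m\ge2$ needs proof. Let $\B=\A^3$ and $x=\sigma(\B)^{1/9}$. By (\ref{nu}), $\nu(\B)\le1$ and
$$r_m(\A)\le r_2(\A)\le\nu(\B^3)^{1/9}\le x .$$
If $x=0$, there is nothing more to prove. Otherwise $\gamma(\B)\le16/x^9$. We have $r_m(\A)^3=r_{m-1}(\B)$ and $\rho(\A)^3=\rho(\B)$. So (\ref{sandwich}), applied to $\B$, gives
$$\log\frac{r_m(\A)}{\rho(\A)}\le\frac13\left(\frac23\right)^{m-1}\log\gamma(\B)\le\frac92\left(\frac23\right)^m\log\frac{16^{1/9}}x .$$
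We now use the elementary inequalities $r-\rho\le r\log(r/\rho)$ and $x\log(K/x)\le K/e$, valid for positive numbers. They give
$$r_m(\A)-\rho(\A)\le\frac92\cdot\frac{16^{1/9}}e\left(\frac23\right)^m\le3\left(\frac23\right)^m .$$
\qed

The same rate holds in any other norm. Indeed, if $c^{-1}\|\cdot\|_F\le\|\cdot\|\le c\|\cdot\|_F$, then $\|\A^{3^m}\|^{1/3^m}$ differs from $r_m(\A)$ by at most $(c^{1/3^m}-1)r_m(\A)\le(c-1)3^{-m}\|\A\|_F$.

\begin{example}\label{diag}
Let $\A\in\R^{2\times2\times2}$ have $a_{111}=a_{222}=1$ and no other nonzero entry. Then $\A^3=\A$, $\rho(\A)=1$ and $r_m(\A)-\rho(\A)\ge3^{-m}\log\sqrt2$. So the base $2/3$ in (\ref{unif}) cannot be replaced by a number below $1/3$.
\end{example}

\subsection{An Application: Cubic Roots and Tensor Norms}

Two further questions were raised in \cite{QHZC19}. Does every tensor have a cubic root, and is it unique? Is $\rho(\A)$ the infimum of the values of all tensor norms at $\A$? We answer them with the symmetric tensor $\N\in\R^{2\times2\times2}$ whose nonzero entries are $n_{111}=1$ and $n_{122}=n_{212}=n_{221}=-1$. Up to sign, this is Example 6.4 of \cite{QHZC19}, where it is noted that $\N^3=\O$.

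\begin{proposition}
If $\min\{d_1,d_2,d_3\}\le2$, then no nonzero nilpotent tensor in $\R^{d_1\times d_2\times d_3}$ has a cubic root. In particular, $\N$ has no cubic root, while $\O\in\R^{2\times2\times2}$ has more than one. Moreover, $\rho(\N)=0$, but $|||\N|||\ge\sqrt2$ for every tensor norm $|||\cdot|||$.
\end{proposition}
{\bf Proof} If $\B^3$ is nilpotent, then $\rho(\B)=0$, and so $\B^3=\O$ by Theorem \ref{twosided}. Both $\O$ and $\N$ are cubic roots of $\O$. Finally, the contraction $\sum_{j,k}n_{ijk}n_{jkl}$ of $\N$ with itself is the matrix $2I$. A submultiplicative norm of $I$ is at least one. Hence $|||\N|||^2\ge|||2I|||\ge2$.
\qed

\section{The Cubic Power of Some Symmetric Tensors}

For $(a,b,c)\in\R^3$, let $\Sy(a,b,c)\in\R^{3\times3\times3}$ be the symmetric tensor with slices
$$A_1=\begin{pmatrix}a&0&0\\0&b&0\\0&0&b\end{pmatrix},\quad
A_2=\begin{pmatrix}0&b&0\\b&c&0\\0&0&-c\end{pmatrix},\quad
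A_3=\begin{pmatrix}0&0&b\\0&0&-c\\b&-c&0\end{pmatrix}.$$
Then $\|\Sy(a,b,c)\|_F^2=a^2+6b^2+4c^2$, and $\Sy(0,0,1)$ is a copy of $\N$ padded by zeros.

\begin{proposition}\label{Phi}
For $\z\in\R^3$, we have $\Sy(\z)^3=\Sy(\Phi(\z))$, where
$$\Phi(a,b,c)=\left(a^3+2b^3,\ b^3+ab^2+2bc^2,\ 3b^2c\right).$$
\end{proposition}
{\bf Proof} We use (\ref{slice}). The first slice of $\Sy(a,b,c)^3$ is the sum of $A_1^3={\rm diag}(a^3,b^3,b^3)$ and
$$A_2A_1A_2+A_3A_1A_3={\rm diag}\left(2b^3,\ ab^2+2bc^2,\ ab^2+2bc^2\right).$$
The second slice is the sum of
$$A_1A_2A_1=\begin{pmatrix}0&ab^2&0\\ab^2&b^2c&0\\0&0&-b^2c\end{pmatrix},\qquad
A_2^3=\begin{pmatrix}b^2c&b^3+bc^2&0\\b^3+bc^2&2b^2c+c^3&0\\0&0&-c^3\end{pmatrix}$$
and
$$A_3A_2A_3=\begin{pmatrix}-b^2c&bc^2&0\\bc^2&-c^3&0\\0&0&c^3-2b^2c\end{pmatrix}.$$
These sums are the first two slices of $\Sy(\Phi(a,b,c))$. The cubic power of a symmetric tensor is symmetric, so it remains to check that $t_{333}=0$. In each product $a_{3pq}a_{s3q}a_{sp3}$, the index $3$ occurs an odd number of times. In each nonzero entry of $\Sy(a,b,c)$, it occurs an even number of times. So each product is zero.
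\qed

We construct orbits of $\Phi$ backwards, inside the compact sets
$$\Omega=\left\{(t,1,u):-\tfrac32\le t\le-1,\ |u|\le\tfrac12\right\},\qquad
\Gamma=\left\{(a,b,1):|a|\le\tfrac1{10},\ |b|\le\tfrac1{10}\right\}.$$
The center $(0,0,1)$ of $\Gamma$ is a zero of $\Phi$. The next proposition provides three kinds of backward steps. The first leads from $\Gamma$ to $\Omega$. The second stays in $\Omega$ and shrinks the last coordinate. The third returns to $\Gamma$, with a multiplier which is as small as that coordinate.

\begin{proposition}\label{steps}
Let $\y=(y_1,y_2,y_3)$. In each of the following cases, the equation $\Phi(\x)=\mu\y$ has a solution $\x=(x_1,x_2,x_3)$, $\mu\in\R$, with the stated properties.
\begin{itemize}
\item[(a)] If $\y\in\Gamma$, then $\x\in\Omega$, $\frac16\le|x_3|\le\frac12$ and $\frac12\le|\mu|\le\frac32$.
\item[(b)] If $\y\in\Omega$, then $\x\in\Omega$, $\frac1{27}|y_3|\le|x_3|\le\frac19|y_3|$ and $\frac19\le|\mu|\le\frac13$.
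\item[(c)] If $\y\in\Omega$ and $0<|y_3|\le\frac1{14000}$, then $\x\in\Gamma$ and $\frac13|y_3|\le|\mu|\le3|y_3|$.
\end{itemize}
\end{proposition}
{\bf Proof} For $\lambda\in\R$, using the real cube root, put
$$t=(\lambda y_1-2)^{1/3},\qquad u=\frac{\lambda y_3}3,\qquad h(\lambda)=1+t+2u^2-\lambda y_2 .$$
Since $\Phi(t,1,u)=(t^3+2,\ 1+t+2u^2,\ 3u)$, we have $\Phi(t,1,u)=\lambda\y$ whenever $h(\lambda)=0$. In each case, we find a zero of the continuous function $h$ from a change of sign.

(a) For $\frac12\le\lambda\le\frac32$, we have $-2.15\le t^3\le-1.85$, so $-1.3\le t\le-1.2$. Hence
$$h(\tfrac12)\le-0.2+\tfrac1{18}+0.05<0,\qquad h(\tfrac32)\ge-0.3+0.5-0.15>0 .$$
At a zero $\lambda$ in this interval, take $\x=(t,1,u)$ and $\mu=\lambda$.

(b) For $-\frac13\le\lambda\le-\frac19$, we have $-2\le t^3\le-\frac32$, so $-1.3\le t\le-1$. At $\lambda=-\frac19$, we have $t^3\le-\frac{11}6$, so $t\le-1.2$, and $|u|\le\frac1{54}$. Hence
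$$h(-\tfrac13)\ge-0.3+\tfrac13>0,\qquad h(-\tfrac19)\le-0.2+\tfrac1{1458}+\tfrac19<0 .$$
Again take $\x=(t,1,u)$ and $\mu=\lambda$ at a zero in this interval.

(c) Let $\epsilon=|y_3|$ and $3\epsilon^{-2}\le\lambda\le9\epsilon^{-2}$. Then $t<-1$ and $|t|^3\le2+\frac32\lambda<(1+\lambda)^3$. At the left endpoint, $2u^2=\frac23\lambda$, so $h=1+t-\frac13\lambda<0$. At the right endpoint, $2u^2=2\lambda$, so $h=1+\lambda-|t|>0$. At a zero between them,
$$\epsilon^{-1}\le|u|\le3\epsilon^{-1},\qquad |t|^3\le2+13.5\,\epsilon^{-2}\le14\,\epsilon^{-2}.$$
Take $\x=(t/u,\,1/u,\,1)$. Then $|x_1|^3\le14\epsilon\le10^{-3}$ and $|x_2|\le\epsilon$, so $\x\in\Gamma$. By homogeneity, $\Phi(\x)=\mu\y$ with $\mu=\lambda/u^3$. Since $\lambda=3|u|/\epsilon$, the number $|\mu|=3/(\epsilon u^2)$ lies between $\epsilon/3$ and $3\epsilon$.
\qed

\begin{proposition}\label{orbit}
Let $n_0,n_1,\dots$ be integers with $n_j\ge5$. Put $m_0=0$ and $m_{j+1}=m_j+n_j+2$. Then there are $\z_m\in\Omega\cup\Gamma$ and $\mu_m\in\R$, for $m\ge0$, such that
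\begin{equation}\label{chain}
\Phi(\z_m)=\mu_m\z_{m+1},
\end{equation}
and
\begin{equation}\label{mult}
e^{-4n_j}\le|\mu_{m_j}|\le e^{-2n_j}\ \ {\rm for\ all}\ j,\qquad
\tfrac19\le|\mu_m|\le\tfrac32\ \ {\rm for}\ m\notin\{m_0,m_1,\dots\}.
\end{equation}
\end{proposition}
{\bf Proof} Fix $J\ge1$ and set $\z_{m_J}=(0,0,1)$. Suppose that $\z_{m_{j+1}}\in\Gamma$ has been chosen, and write $n=n_j$. Apply Proposition \ref{steps}(a) once and then Proposition \ref{steps}(b) $n$ times. This defines $\z_{m_{j+1}-1},\dots,\z_{m_j+1}\in\Omega$. The absolute value of the last coordinate of $\z_{m_j+1}$ lies between $27^{-n}/6$ and $9^{-n}/2<1/14000$. So Proposition \ref{steps}(c) gives $\z_{m_j}\in\Gamma$ with
$$\tfrac1{18}\,27^{-n}\le|\mu_{m_j}|\le\tfrac32\,9^{-n}.$$
As $e^4>54$, $e^2<7.5$ and $n\ge5$, this implies the first part of (\ref{mult}).

Doing this for $j=J-1,\dots,0$, we satisfy (\ref{chain}) and (\ref{mult}) for all $m<m_J$. For each fixed $m$, the pair $(\z_m,\mu_m)$ stays in a compact set as $J$ varies. By a diagonal argument, all these pairs converge along one subsequence $J\to\infty$. Conditions (\ref{chain}) and (\ref{mult}) pass to the limit.
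\qed

\section{Arbitrarily Slow Convergence}

We first compute the Gelfand limit along such an orbit, by the usual telescoping series for an escape rate. Suppose that $\z_m\in\Omega\cup\Gamma$ and $0<|\mu_m|\le\frac32$ satisfy (\ref{chain}) for all $m\ge0$, and let $\A=\Sy(\z_0)$. By Proposition \ref{Phi}, $\A^{3^m}=\kappa_m\Sy(\z_m)$, where $\kappa_0=1$ and $\kappa_{m+1}=\kappa_m^3\mu_m$. On $\Omega\cup\Gamma$ we have $2\le\|\Sy(\z)\|_F\le4$. Hence $\A$ is not nilpotent, and
\begin{equation}\label{rm}
\log r_m(\A)=3^{-m}\log\|\Sy(\z_m)\|_F+\sum_{k=0}^{m-1}3^{-k-1}\log|\mu_k| .
\end{equation}
Letting $m\to\infty$, we get
\begin{equation}\label{series}
\log\rho(\A)=\sum_{k=0}^\infty3^{-k-1}\log|\mu_k| ,
\end{equation}
where both sides may be $-\infty$.

All tensors in the next two theorems are symmetric $3\times3\times3$ tensors, padded by zeros if the dimensions are larger.

\begin{theorem}\label{slow}
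Suppose that $\min\{d_1,d_2,d_3\}\ge3$. Let $\|\cdot\|$ be any norm on $\R^{d_1\times d_2\times d_3}$, and let $\{\delta_m\}$ be any sequence of nonnegative numbers tending to zero. Then there is $\A\in\R^{d_1\times d_2\times d_3}$ such that
$$\rho(\A)=1\qquad{\rm and}\qquad\|\A^{3^m}\|^{1/3^m}\ge1+\delta_m\quad{\rm for\ all}\ m\ge0 .$$
\end{theorem}
{\bf Proof} Choose $c\ge1$ with $\|\cdot\|_F\le c\|\cdot\|$. The sequence
$$\epsilon_m=\sup_{k\ge m}\delta_k+3^{-m}\log c$$
is non-increasing and tends to zero. Starting from $m_0=0$, define recursively
$$n_j=5+\left\lceil3^{m_j+1}(\epsilon_j-\epsilon_{j+1})\right\rceil,\qquad m_{j+1}=m_j+n_j+2 .$$
Take the orbit given by Proposition \ref{orbit}, and let $\B=\Sy(\z_0)$. Since $m_j\ge j$,
$$\sum_{j\ge0}n_j3^{-m_j-1}\le\epsilon_0+6\sum_{j\ge0}3^{-j-1}<\infty .$$
By (\ref{mult}) and (\ref{series}), $\rho(\B)>0$.

Now subtract (\ref{series}) from (\ref{rm}). The remaining sum runs over $k\ge m$, and so it includes $k=m_j$ for every $j\ge m$. For these $k$ we use $-\log|\mu_k|\ge2n_j$, and for the others we use $-\log|\mu_k|\ge-\log\frac32$. As $\sum_{k\ge m}3^{-k-1}=\frac12\,3^{-m}$, we obtain
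$$\log\frac{r_m(\B)}{\rho(\B)}\ \ge\ 3^{-m}\left(\log2-\frac12\log\frac32\right)+\sum_{j\ge m}2n_j3^{-m_j-1}\ \ge\ \sum_{j\ge m}(\epsilon_j-\epsilon_{j+1})=\epsilon_m .$$
Let $\A=\B/\rho(\B)$. Then $\rho(\A)=1$, and
$$\|\A^{3^m}\|^{1/3^m}\ge c^{-1/3^m}e^{\epsilon_m}\ge e^{\delta_m}\ge1+\delta_m .$$
\qed

\begin{theorem}\label{nil}
Suppose that $\min\{d_1,d_2,d_3\}\ge3$. Then $\R^{d_1\times d_2\times d_3}$ contains
\begin{itemize}
\item[(a)] a tensor which is not nilpotent and has Gelfand limit zero;
\item[(b)] a nilpotent tensor of index $k$, for every $k\ge1$;
\item[(c)] a sequence of nilpotent tensors converging to a tensor $\A$ with $\rho(\A)\ge\frac13$.
\end{itemize}
\end{theorem}
{\bf Proof} (a) Apply Proposition \ref{orbit} with the recursive choice $n_j=5\cdot3^{m_j}$. As noted above, $\Sy(\z_0)$ is not nilpotent. In (\ref{series}), each term with $k=m_j$ is at most $-\frac{10}3$, and the positive terms have a finite sum. So $\rho(\Sy(\z_0))=0$.

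(b) Let $\w_1=(0,0,1)$, so that $\Phi(\w_1)$ is zero. Obtain $\w_2\in\Omega$ from $\w_1$ by Proposition \ref{steps}(a). For $k\ge3$, obtain $\w_k\in\Omega$ from $\w_{k-1}$ by Proposition \ref{steps}(b). Then $\Sy(\w_k)^{3^{k-1}}$ is a nonzero multiple of $\Sy(\w_1)$. Hence $\Sy(\w_k)$ is nilpotent of index $k$.

(c) For $k\ge3$, we have $\Phi(\w_k)=\lambda_k\w_{k-1}$ with $\frac19\le|\lambda_k|\le\frac13$. By a diagonal argument, there is a subsequence $k\to\infty$ along which $(\w_{k-m},\lambda_{k-m})$ converges for each fixed $m\ge0$. The limits $(\z_m,\mu_m)$ satisfy (\ref{chain}), with $\z_m\in\Omega$ and $\frac19\le|\mu_m|\le\frac13$. The tensor $\A=\Sy(\z_0)$ is a limit of the nilpotent tensors $\Sy(\w_k)$. By (\ref{series}), $\log\rho(\A)\ge-\frac12\log9$.
\qed

\section{The Dichotomy}

We are now ready to state the main theorem.

\begin{theorem}\label{main}
Let $d_1,d_2,d_3$ be positive integers. The following statements about $\R^{d_1\times d_2\times d_3}$ are equivalent.
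\begin{itemize}
\item[(i)] $\min\{d_1,d_2,d_3\}\le2$.
\item[(ii)] $r_m(\A)-\rho(\A)\le3(2/3)^m\|\A\|_F$ for all $\A$ and all $m\ge0$.
\item[(iii)] There is a positive sequence $\delta_m\to0$ such that $r_m(\A)-\rho(\A)=O(\delta_m)$ for every $\A$, where the implied constant may depend on $\A$.
\item[(iv)] The Gelfand limit is a continuous function.
\item[(v)] Every tensor with Gelfand limit zero is nilpotent.
\item[(vi)] The indices of the nilpotent tensors are bounded.
\item[(vii)] $\rho(\A)=0$ implies $\A^3=\O$.
\end{itemize}
\end{theorem}
{\bf Proof} Suppose that (i) holds. Theorem \ref{rate} gives (ii), and (ii) implies (iii). By (ii), the continuous functions $r_m$ converge to $\rho$ uniformly on bounded sets, which gives (iv). Theorem \ref{twosided} gives (vii), and (vii) implies (v) and (vi).

Suppose that (i) fails. Given a positive sequence $\delta_m\to0$, apply Theorem \ref{slow} to the Frobenius norm and the sequence $\sqrt{\delta_m}$. This shows that (iii) fails, and so does (ii). Parts (c), (a) and (b) of Theorem \ref{nil} show that (iv), (v) and (vi) fail, respectively. Hence (vii) fails as well.
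\qed

\subsection{Two Lower Bounds in Arbitrary Dimensions}

The examples of Section 5 rely on cancellation. We record that slow convergence is impossible for nonnegative tensors, and that the zero set of $\rho$ always has measure zero. Let $n=d_1d_2d_3$.

\begin{proposition}
Suppose that $\A\in\R^{d_1\times d_2\times d_3}$ is nonnegative. Then for all $m\ge0$,
$$n^{-1/(2\cdot3^m)}\,r_m(\A)\le\rho(\A)\le r_m(\A).$$
\end{proposition}
{\bf Proof} Keeping only the term $(s,p,q)=(i,j,k)$ in (\ref{cube}) gives $t_{ijk}\ge a_{ijk}^3$. Let $\|\cdot\|_\infty$ denote the largest absolute value of an entry. All powers of $\A$ are nonnegative, so $\|\A^{3^m}\|_\infty^{1/3^m}$ is non-decreasing. By (\ref{gelfand}), it is at most $\rho(\A)$. Now use $\|\cdot\|_F\le\sqrt n\,\|\cdot\|_\infty$.
\qed

We write $|E|$ for the Lebesgue measure of a set $E$. The inequality of Brudnyi and Ganzburg \cite{BG73} states that
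$$\sup_K|f|\le\left(\frac{4n|K|}{|E|}\right)^k\sup_E|f|$$
for every convex body $K\subset\R^n$, every measurable $E\subset K$ with $|E|>0$, and every real polynomial $f$ of degree at most $k$.

\begin{proposition}
Let $K$ be the Frobenius unit ball of $\R^{d_1\times d_2\times d_3}$, and let $\epsilon>0$. Then
$$\left|\{\A\in K:\rho(\A)<\epsilon\}\right|\le4n\epsilon\,|K| .$$
In particular, $\rho(\A)>0$ for almost every $\A$.
\end{proposition}
{\bf Proof} Let $E_m=\{\A\in K:r_m(\A)\le\epsilon\}$, which contains a neighborhood of $\O$. Let $f(\A)$ be the $(1,1,1)$ entry of $\A^{3^m}$. This is a polynomial of degree $3^m$. It equals one at the tensor whose only nonzero entry is $a_{111}=1$, and $|f|\le\epsilon^{3^m}$ on $E_m$. The above inequality gives $|E_m|\le4n\epsilon|K|$. The sets $E_m$ increase with $m$, and their union contains every $\A\in K$ with $\rho(\A)<\epsilon$. The last statement follows by letting $\epsilon\to0$ and using homogeneity.
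\qed

\section{Final Remarks}

For real third order tensors with one dimension at most two, we strengthened the Gelfand formula of \cite{QHZC19} to a two-sided formula with a uniform geometric rate, whose constants do not depend on the dimensions. In all other dimensions, we showed that no rate is valid for all tensors. The same threshold decides the continuity of the Gelfand limit and both questions on nilpotent tensors.

We do not know whether the base $2/3$ in Theorem \ref{rate} is optimal. By Example \ref{diag}, the best base lies between $1/3$ and $2/3$. Also, the tensors of Theorem \ref{slow} lie in a three-dimensional subspace. Is there a rate which is valid for almost every tensor when all three dimensions are at least three?

Our proofs use real entries and order three. We have not treated complex tensors, or the powers of higher odd order tensors proposed in \cite{QHZC19}.

\end{document}
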